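\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ran}{ran}

\title{A Parity Obstruction to Learning the Router\\ in Mixture-of-Experts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
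\maketitle

\begin{abstract}
We exhibit a topological obstruction to training mixtures of affine experts in realizable Gaussian regression. Routers of the teacher's rank fall into two classes, even and odd. The teacher is even, and any path between the classes crosses a risk barrier that is independent of the temperature, the gating rule and the number of student experts. For a hard teacher with any number of orthogonal threshold gates we compute this barrier exactly, and deduce that the profiled hard-routing objective has a spurious local minimum. We then analyze joint gradient flow of router and experts from random initialization, when the teacher's contrast is small relative to the temperature. Symmetry breaking chooses the parity by a fair coin, and under an explicit energy condition the choice is permanent. The condition holds for certain hard top-1 teachers in every routing dimension, and for generic weakly routed softmax teachers with any number of experts. In the two-expert Gaussian model we determine both outcomes. With probability tending to $1/2$, the router hardens onto the teacher and the risk decays like $t^{-1/3}$. With probability tending to $1/2$, router and expert exchange roles and a fraction $1-2/\pi$ of the signal is never learned.
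\end{abstract}

\section{Introduction}

This paper identifies a reason why a mixture-of-experts (MoE) model can fail to learn its router, even with infinite data and a correctly specified student. A router can learn a direction that belongs to the experts, while the experts learn the matching direction of the router. The parity of such exchanges is a topological invariant of the low-risk region.

An MoE combines experts through an input-dependent gate \citep{Jacobs,Shazeer}. \citet{Rastegar} showed that the passage from soft to hard gates is controlled by the probability near the routing interfaces. That paper has two conditional results on optimization. One transfers a benign landscape to small temperatures, assuming negative curvature of the profiled hard objective at non-teacher partitions. The other finds a teacher-aligned instability in a two-expert Gaussian model, assuming a particular response of the residual. It leaves open what the hard objective actually looks like, and what the coupled dynamics actually do.

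The difficulty is visible with two standard Gaussian coordinates $s$ and $y$. The teacher $\sign(s)\,y$ routes on $s$ between the experts $\pm y$. A student with a nearly uniform gate computes
\[
\tanh(u^\top x/\tau)\,(w^\top x)\approx \tau^{-1}(u^\top x)(w^\top x).
\]
The right side is symmetric in the router $u$ and the expert contrast $w$. It fits the quadratic part $\sqrt{2/\pi}\,sy$ of the teacher equally well by routing on $s$ or on $y$. One might expect the jump of the teacher at $s=0$ to correct the wrong choice later. We prove that it does not.

\subsection{Contributions}

The first contribution is the invariant. Theorem~\ref{thm:parity} assigns a parity to routers that read $r$ linear features, where $r$ is the teacher's routing dimension. It bounds the risk from below on odd routers and on the wall between the two classes.

The second contribution concerns the hard-routing landscape. For the teacher $\sum_{k\le r}\sign(s_k)y_k$ and every $r$, Theorem~\ref{thm:exact} identifies three levels:
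\[
\underbrace{1-\tfrac2\pi\approx0.363}_{\text{best odd student}}
\ <\ \underbrace{1-\tfrac4{\pi^2}\approx0.595}_{\text{a hard odd student}}
\ <\ \underbrace{\tfrac23-\tfrac1{3\sqrt3\,\pi}\approx0.605}_{\text{best student on the wall}} .
\]
The hard objective therefore has a spurious local minimum. Adding experts at fixed routing dimension does not remove the surrounding valley. The case $r=1$ shows that the negative-curvature hypothesis of \citet{Rastegar} fails in the Gaussian model of that paper.

The third contribution is dynamical. Theorem~\ref{thm:coin} shows that ordinary gradient flow is trapped among odd routers with probability tending to $1/2$ at small contrast. It requires the teacher's energy above degree two to be smaller than the barrier. Proposition~\ref{prop:examples} verifies this for hard and soft teachers in every routing dimension.

The fourth contribution shows that $1/2$ is the exact limiting failure probability for two experts. Theorem~\ref{thm:two} follows the coupled flow for all time and proves that the even half of the initializations recovers the hard teacher.

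\subsection{Related literature}

\citet{Makkuva19,Makkuva20} reported that joint training of gated models gets stuck, and obtained recovery by estimating experts and gates separately. Other positive results use overparameterization \citep{Liao} or a least-squares warm start \citep{Candocia}. \citet{Xu} study collapse and recovery of softmax routing toward a common target vector. We know of no earlier identification of the barrier studied here, or of an exact failure probability for joint MoE training.

For other architectures, spurious minima and spurious valleys were found by \citet{Safran} and \citet{Venturi}. \citet{DuCNN} give a convolutional model in which success and failure both have constant probability. Without the affine factor, our model class would be the multi-index class, for which \citet{Bietti} prove global convergence of a two-timescale flow.

Several ingredients are classical. The maximal isotropic subspaces of a split quadratic form make up two families \citep{Chevalley}, and our parity extends this distinction to nonisotropic subspaces. Determinant signs also disconnect the fibers of linear networks \citep{Trager}. There the components represent the same function, whereas here they have different best risks. Lemma~\ref{lem:bilinear} adapts conservation and strict-saddle arguments from matrix factorization \citep{DuHuLee,GeJinZheng}. The exponent $1/3$ has also appeared for softmax cross-entropy training \citep{Liu}.

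\subsection{Organization}

Section~\ref{sec:setup} introduces the model. Section~\ref{sec:parity} constructs the parity, and Section~\ref{sec:exact} computes the barrier. Section~\ref{sec:flow} treats gradient flow in general, and Section~\ref{sec:two} completes the two-expert analysis. Section~\ref{sec:scope} records the limits of the results.

\section{Population model and Hermite notation}\label{sec:setup}

Let $X\sim\mathcal N(0,I_d)$ and let $\mu(x)=\EE[Y\mid X=x]$ be the teacher. We write $\|\cdot\|$ for the Gaussian $L^2$ norm and $|\cdot|$ for Euclidean and Frobenius norms. The excess squared-loss risk is $L(h)=\|h-\mu\|^2$. Positive constants $c,C$ may change from line to line.

For a router matrix $U\in\RR^{d\times r}$, set
\[
\cH(U)=\bigl\{h\in L^2:\ h(x)=\alpha(U^\top x)+\beta(U^\top x)^\top x\ \text{ for measurable }\alpha,\beta\bigr\}.
\]
This class contains every MoE with affine experts whose gate depends on $x$ through $U^\top x$. The gate may be softmax, sigmoid, hard top-$k$ or a deep network, and the number of experts is arbitrary. We call $r$ the \emph{routing dimension}. A linear softmax router with $K$ experts has $r=K-1$.

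Let $P_n$ be the projection onto Hermite polynomials of total degree $n$, and define
\[
Q=\tfrac12\EE\bigl[\mu(X)(XX^\top-I)\bigr],\qquad T=\|P_{\ge3}\mu\|^2 .
\]
Then $P_2\mu=x^\top Qx-\operatorname{tr}Q$ has squared norm $2|Q|^2$. For a unit vector $\zeta$, let $\Pi_\zeta$ be the projection onto Hermite degree at least two in the coordinate $\zeta^\top x$. It commutes with each $P_n$. The function
\[
\cE(\zeta)=\|\Pi_\zeta\mu\|^2\ \ge\ 2(\zeta^\top Q\zeta)^2
\]
is continuous, because rotations act continuously on $L^2$.

A student is affine along every direction that its router ignores. Hence
\begin{equation}\label{eq:blind}
h\in\cH(U),\quad U^\top\zeta=0\qquad\Longrightarrow\qquad \Pi_\zeta h=0\quad\text{and}\quad L(h)\ge\cE(\zeta).
\end{equation}

We use Wick's formula in the following form \citep[Chapter~3]{Janson}. The inner product of two Wick products of $n$ jointly Gaussian centered variables is the permanent of their cross-covariance matrix.

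\section{Router parity and the risk barrier}\label{sec:parity}

Suppose that $\mu\in\cH(V)$ with $V\in\RR^{d\times r}$. By \eqref{eq:blind}, the quadratic form $Q$ vanishes on $\ker V^\top$. It therefore has at most $r$ positive and at most $r$ negative eigenvalues. We consider teachers that attain these bounds and use all their routing directions.

\begin{assumption}[Nondegenerate teacher]\label{ass:teacher}
The teacher lies in $\cH(V)$, the matrix $Q$ has rank $2r$, and $\cE(\zeta)>0$ whenever $V^\top\zeta\ne0$.
\end{assumption}

Let the columns of $E_+,E_-\in\RR^{d\times r}$ be orthonormal eigenvectors of $Q$ for its positive and negative eigenvalues, respectively.

\begin{definition}[Parity and barrier]
The parity of $U\in\RR^{d\times r}$ and the barrier of $\mu$ are
\[
\chi(U)=\sign\bigl(\det(E_+^\top U)\det(E_-^\top U)\bigr),\qquad
B=\min\bigl\{\cE(\zeta):|\zeta|=1,\ \zeta\in\ran E_+\cup\ran E_-\bigr\}.
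\]
A router is \emph{even} if $\chi=1$, \emph{odd} if $\chi=-1$, and \emph{on the wall} if $\chi=0$.
\end{definition}

The parity depends only on $\ran U$, and $B>0$. A router is on the wall exactly when it ignores a nonzero vector of $\ran E_+$ or $\ran E_-$. In particular, $\chi(U)\ne0$ whenever $Q$ vanishes on $\ker U^\top$. We choose the sign of one eigenvector so that the teacher's router $V$ is even.

\begin{theorem}[Parity barrier]\label{thm:parity}
Under Assumption~\ref{ass:teacher}, there is $c_\mu>0$ such that every $h\in\cH(U)$ satisfies
\[
L(h)\ge B\quad\text{if }\chi(U)=0,\qquad\qquad L(h)\ge c_\mu\quad\text{if }\chi(U)=-1.
\]
Consequently, the parity is constant along any path of students on which $U$ is continuous and the risk stays below $B$.
\end{theorem}

\begin{proof}
The first bound is \eqref{eq:blind}. For the second, the closure of the set of odd subspaces in the Grassmannian is compact and omits $\ran V$. For each $S$ in this closure, $S^\perp$ contains a unit vector $\zeta$ with $V^\top\zeta\ne0$. The continuous function $S\mapsto\max\{\cE(\zeta):\zeta\in S^\perp,|\zeta|=1\}$ thus has a positive minimum there, and \eqref{eq:blind} applies again. The last assertion follows from the intermediate value theorem.
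\end{proof}

The gate, the temperature and the experts may change arbitrarily along the path. The next lemma verifies the last clause of Assumption~\ref{ass:teacher} in all our examples.

\begin{lemma}\label{lem:ident}
Suppose that, up to an affine function, $\mu(x)=\psi(V^\top x)^\top W_*^\top x$, where $[V\ W_*]$ has rank $2r$ and $\psi:\RR^r\to\RR^r$ is bounded. Suppose also that $\psi$ is injective, or that $\EE[\psi(G)G^\top]$ is invertible for $G\sim\mathcal N(0,I_r)$. Then $\cE(\zeta)>0$ whenever $V^\top\zeta\ne0$.
\end{lemma}

\begin{proof}
Let $\cE(\zeta)=0$ and $\alpha=V^\top\zeta$. Second differences of $\mu$ along $\zeta$ vanish almost everywhere. In the free coordinates $(s,y)=(V^\top x,W_*^\top x)$, the coefficient of $y$ gives $\psi(s+t\alpha)-2\psi(s)+\psi(s-t\alpha)=0$ for each $t$ and almost every $s$. A bounded arithmetic progression is constant, so $\psi$ is invariant under translation along $\alpha$. Either hypothesis forces $\alpha=0$.
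\end{proof}

\section{The exact barrier for hard threshold teachers}\label{sec:exact}

The barrier matters only if some odd student lies below it. We now prove this for a hard teacher with any number of gates. Let $s,y\in\RR^r$ be the first $2r$ coordinates of $x$, and let
\begin{equation}\label{eq:threshold}
\mu(x)=\sum_{k=1}^r\sign(s_k)\,y_k .
\end{equation}
Up to a shared linear term, this MoE activates the expert $2y_k$ when $s_k>0$. It is also a top-1 MoE with logits $\sigma^\top s$ and experts $\sigma^\top y$, indexed by $\sigma\in\{\pm1\}^r$.

Here $x^\top Qx=\sqrt{2/\pi}\,s^\top y$, so Assumption~\ref{ass:teacher} holds. Writing $U_s,U_y$ for the corresponding blocks of $U$,
\[
\chi(U)=\sign\bigl(\det(U_s+U_y)\det(U_s-U_y)\bigr).
\]

\begin{theorem}[Exact barrier]\label{thm:exact}
For the teacher \eqref{eq:threshold} and every $r\ge1$,
\[
\min_{\chi(U)=0}\ \min_{h\in\cH(U)}L(h)=B=\frac23-\frac1{3\sqrt3\,\pi},
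\qquad
\min_{\chi(U)=-1}\ \min_{h\in\cH(U)}L(h)=1-\frac2\pi .
\]
The hard student
\begin{equation}\label{eq:swap}
\frac2\pi\sign(y_1)\,s_1+\sum_{k=2}^r\sign(s_k)\,y_k
\end{equation}
is odd and has risk $1-4/\pi^2<B$.
\end{theorem}

\begin{proof}
We find a direction that the router ignores, compute its energy, and reduce to a single gate.

Let $\chi(U)\le0$. Then $\det(U_s\cos\varphi+U_y\sin\varphi)$ vanishes for some $|\varphi|\le\pi/4$, and we can take $|\varphi|=\pi/4$ if $\chi(U)=0$. Thus $U^\top\zeta=0$ for
\[
\zeta=(a\cos\varphi,\ a\sin\varphi,\ 0),\qquad a\in\RR^r,\quad |a|=1 .
\]
Put $\kappa=\tan^2\varphi\le1$, $z_k=a_k^2\cos^2\varphi$ and $\bar z=\sum_kz_k=1/(1+\kappa)$.

Expand $\sign=\sum_{n\text{ odd}}b_n\mathrm H_n$ in normalized Hermite polynomials. The arcsine identity for Gaussian signs reads $\sum b_n^2x^n=\frac2\pi\arcsin x$. The term $n=1$ contributes $2(\zeta^\top Q\zeta)^2=\frac2\pi\cdot2\kappa\bar z^2$ to $\cE(\zeta)$.

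For odd $n\ge3$, let $f_k=\mathrm H_n(s_k)y_k$. Let $X,X'$ be standard Gaussian with cross-covariance $I-\eta\zeta\zeta^\top$, and set $p_{kl}(\eta)=\EE[f_k(X)f_l(X')]$. This coupling multiplies degree $j$ in $\zeta^\top x$ by $(1-\eta)^j$. Therefore
\[
\langle f_k,\Pi_\zeta f_l\rangle=p_{kl}(0)-p_{kl}(1)+p_{kl}'(1).
\]
Wick's formula gives
\begin{align*}
p_{kk}(\eta)&=(1-\eta z_k)^n(1-\eta\kappa z_k)+n\kappa\eta^2z_k^2(1-\eta z_k)^{n-1},\\
p_{kl}(\eta)&=(n+1)\,\kappa\,(\eta\,a_ka_l\cos^2\varphi)^{n+1}\qquad(k\ne l).
\end{align*}
Since $n+1$ is even, the terms with $k\ne l$ contribute nonnegatively. Summing the diagonal terms over $n\ge3$, with $F(x)=\arcsin x-x$, yields
\begin{equation}\label{eq:Ebound}
\tfrac\pi2\,\cE(\zeta)\ge2\kappa\bar z^2+\sum_kJ(z_k),
\end{equation}
where $J(0)=0$ and
\[
J(z)=F(1)-F(1-z)-zF'(1-z)+\kappa\bigl(2z^2F'(1-z)-z^3F''(1-z)\bigr).
\]
With $z=2t^2/(1+t^2)$, $0<t\le1$, this becomes
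\[
J(z)=2\arctan t-t+\kappa\,(tz+t^3-2z^2).
\]

We claim that $J(z)/z$ decreases on $(0,\bar z]$. Using $\arctan t\ge t-t^3/3$,
\begin{align*}
\frac{d}{dt}\frac{J}{z}
&=\frac{1-t^2}{2t^2}-\frac{2\arctan t-t}{t^3}+\kappa\Bigl(\frac{3(1+t^2)}2-\frac{8t}{(1+t^2)^2}\Bigr)\\
&\le\frac16-\frac1{2t^2}+\kappa\Bigl(\frac32+\frac32t^2-2t\Bigr).
\end{align*}
For $t\le1/3$ the last bracket is at most $3/2$, and the derivative is negative. For $t\ge1/3$ the bracket is at most $1$. The constraint $z\le\bar z$ says that $\kappa\le(1-t^2)/(2t^2)$, so the derivative is then at most $-1/3$. This proves the claim.

It follows that $\sum_kJ(z_k)\ge J(\bar z)$. At $z=\bar z$ we have $\kappa=(1-t^2)/(2t^2)$, and \eqref{eq:Ebound} becomes
\begin{equation}\label{eq:Lambda}
\cE(\zeta)\ge\tfrac2\pi\Lambda(t),\qquad
\Lambda(t)=2\arctan t-\frac{2t^3}{1+t^2}+\frac{t(1-t^2)}2 .
\end{equation}
Here $t$ runs from $1/\sqrt3$, at $|\varphi|=\pi/4$, to $1$, at $\varphi=0$. The endpoint values of $\frac2\pi\Lambda$ are the two constants in the theorem. Since
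\[
\Lambda'(t)=\frac4{(1+t^2)^2}-\frac32(1+t^2)
\]
is decreasing, $\Lambda$ is concave, and its minimum on this interval occurs only at $t=1$. Both lower bounds now follow from \eqref{eq:blind}.

Equality holds in \eqref{eq:Lambda} for $a=(1,0,\dots,0)$. Let $U$ read $s_2,\dots,s_r$ and the direction orthogonal to $\zeta$ in the $(s_1,y_1)$-plane. Then $\mu-\Pi_\zeta\mu\in\cH(U)$ has risk $\cE(\zeta)$. The choices $\varphi=\pi/4$ and $\varphi=0$ prove sharpness. The latter gives the odd router of \eqref{eq:swap}, and the risk of that student follows from $\EE|s_1y_1|=2/\pi$.
\end{proof}

Thus every student family of routing dimension $r$ that approximates \eqref{eq:swap} with odd routers has a spurious valley. From a point in that valley, no descent path reaches risk below $1-2/\pi$. For the teacher's own architecture, the valley contains an actual minimum.

\begin{corollary}[Spurious minima of the profiled hard objective]\label{cor:hard}
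For unit vectors $u_1,\dots,u_r$, let
\[
\Psi_0(U)=\min_{f_0,\dots,f_r\ \mathrm{affine}}L\Bigl(f_0+\sum_{k=1}^r\sign(u_k^\top x)f_k\Bigr).
\]
For every $r\ge1$, the global minimum of $\Psi_0$ is zero, and $\Psi_0$ has a local minimum with value in $[1-2/\pi,\ 1-4/\pi^2]$.
\end{corollary}

\begin{proof}
The teacher's router gives the value zero. Take a minimizing sequence of odd routers $U_n\to U$, with optimal predictors $h_n$. Each open cell of the hyperplane arrangement of $U$ determines a sign pattern, and hence an affine piece of $h_n$. Its coefficients are bounded, because it eventually agrees with $h_n$ on a fixed ball. A subsequence therefore converges almost everywhere to some $h\in\cH(U)$.

Fatou's lemma gives $L(h)\le1-4/\pi^2<B$. Hence $U$ is off the wall and is odd. Its hyperplanes are distinct, so the regression features are linearly independent and $\Psi_0$ is continuous at $U$. Thus $U$ minimizes $\Psi_0$ on the open set of odd routers.
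\end{proof}

Unlike additional experts, additional routing dimensions can remove the valley. For \eqref{eq:threshold}, the next statement applies with $n=2r$.

\begin{proposition}\label{prop:double}
Suppose that $\mu$ depends only on an $n$-dimensional subspace $S$. Every $n$-dimensional routing space can be rotated to $S$ so that $\min_{h\in\cH(U)}L(h)$ is nonincreasing and ends at zero.
\end{proposition}

\begin{proof}
Let $\theta_1,\dots,\theta_n$ be the principal angles. Let $\mu_\alpha$ be the Hermite coefficients of $\mu$ in the principal basis of $S$. The class $\cH(U)$ consists of the functions of degree at most one in $(\ran U)^\perp$. The principal planes are orthogonal, so the Hermite addition formula gives
\[
\min_{h\in\cH(U)}L(h)=\sum_\alpha\mu_\alpha^2\ \PP\Bigl(\sum_i\mathrm{Bin}(\alpha_i,\sin^2\theta_i)\ge2\Bigr),
\]
with independent binomials. This is nonincreasing as the angles shrink to zero.
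\end{proof}

\section{Symmetry breaking under gradient flow}\label{sec:flow}

A spurious valley could be harmless if training rarely entered it. We now compute how often it does.

\subsection{Setup}

Fix $e_1,\dots,e_K\in\RR^r$ with $\sum e_k=0$ and $\sum e_ke_k^\top=KI_r$. The student is
\begin{equation}\label{eq:student}
h(x)=\sum_{k=1}^Kp_k(U^\top x/\tau)\,f_k(x),\qquad
p_k(\xi)=\frac{\exp(e_k^\top\xi)}{\sum_l\exp(e_l^\top\xi)},
\end{equation}
with affine experts $f_k$. When $K=r+1$, this is the usual softmax MoE with $K$ free router vectors. Indeed, their mean never moves, and their centered part is an isometric copy of $U$ after a constant rescaling of $\tau$. Larger $K$ gives a low-rank router with fixed keys.

The target is $\delta\mu$, where $\delta>0$ is the \emph{contrast}. We run Euclidean gradient flow on $L=\|h-\delta\mu\|^2$, jointly in $U$ and all expert coefficients. Fix any $\sigma_1,\sigma_2>0$. Initially all entries are independent, with law
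\begin{equation}\label{eq:init}
\mathcal N(0,\sigma_1^2\tau\delta)\ \text{ for the router},\qquad
\mathcal N(0,\sigma_2^2\tau\delta)\ \text{ for the experts}.
\end{equation}
We study the limit $\delta/\tau\to0$. At a fixed temperature, \eqref{eq:init} is then a small random perturbation of the symmetric state.

\subsection{The bilinear phase}

The first phase of training is governed by
\[
\Phi(U,W)=|\sym(UW^\top)-Q|^2,\qquad U,W\in\RR^{d\times r},
\]
where $\sym M=(M+M^\top)/2$. We use two standard facts. A bounded gradient trajectory of a real analytic function converges to a critical point \citep{Loj}. For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set \citep{Lee}.

\begin{lemma}\label{lem:bilinear}
Under Assumption~\ref{ass:teacher}, gradient flow on $\Phi$ converges from almost every initial point to a pair with $\sym(U_\infty W_\infty^\top)=Q$. If the initial law has a density and is invariant under the left action of $O(d)$, then $\chi(U_\infty)$ is uniform on $\{\pm1\}$.
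\end{lemma}

\begin{proof}
Put $P=(U+W)/2$, $N=(U-W)/2$, $M=PP^\top-NN^\top$ and $S=M-Q$. Up to a constant time change, the flow is $\dot P=-SP$, $\dot N=SN$. Hence $P^\top N$ is conserved. Since $M$ is bounded and
\[
|M|^2=|P^\top P|^2+|N^\top N|^2-2|P^\top N|^2,
\]
the trajectory is bounded. It converges to a point with $SP=SN=0$.

Suppose that the Hessian at such a point is nonnegative, and that $S\zeta=-\lambda\zeta$ with $\lambda>0$ and $|\zeta|=1$. Then $P^\top\zeta=N^\top\zeta=0$. The second variation along $(\zeta p^\top,\zeta n^\top)$ gives
\[
|Pp-Nn|^2+\lambda|n|^2\ge\lambda|p|^2\qquad\text{for all }p,n\in\RR^r.
\]
Minimizing over $n$ yields $P^\top(\lambda I+NN^\top)^{-1}P\succeq I$. Thus $PP^\top\succeq\lambda I+NN^\top$ as forms on some $r$-dimensional subspace, and $M$ has $r$ positive eigenvalues. Because $SM=0$, the matrix $Q=M-S$ then has at least $r+1$, a contradiction. Exchanging $P$ and $N$ excludes positive eigenvalues of $S$ in the same way.

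Every critical point with $S\ne0$ is therefore a strict saddle. The second fact above, applied to the time-one map, proves the first assertion.

At the limit, $Q$ vanishes on $\ker U_\infty^\top$, so $\chi(U_\infty)\ne0$. The reflection of $\RR^d$ that reverses one column of $E_+$ preserves $Q$, the flow and the initial law. It reverses $\chi$.
\end{proof}

We next rescale the true flow. Let $\ell$ be the mean expert, and let $\Theta\in\RR^{(d+1)\times K}$ hold the coefficients of the centered experts $f_k-\ell$. Define
\[
\gamma=K^{1/4}\sqrt{\tau\delta},\qquad \eps=\gamma/\tau,\qquad
z=(\tilde U,\tilde\Theta)=(U,\Theta)/\gamma,\qquad \tilde\ell=\ell/\delta .
\]
Then $h/\delta=\tilde\ell+q_\eps(z)$, where
\[
q_\eps(z)(x)=\frac{\sqrt K}{\eps}\,(x^\top,1)\,\tilde\Theta\,\bigl(p(\eps\tilde U^\top x)-p(0)\bigr).
\]
All derivatives of $p$ are bounded, so $(\eps,z)\mapsto q_\eps(z)\in L^2$ is smooth, including at $\eps=0$.

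Let $\Gamma$ have rows $e_k^\top$, and let $W$ consist of the first $d$ rows of $\tilde\Theta\Gamma/\sqrt K$. The entries of $W$ are part of an orthonormal coordinate system for $\tilde\Theta$. Since $Dp(0)=\Gamma/K$, the function $q_0$ is $x^\top W\tilde U^\top x$ plus a linear term. The normalized risk $R=L/\delta^2$ splits as
\[
R=\|b\|^2+F_\eps(z),\qquad b=\tilde\ell+P_{\le1}(q_\eps-\mu),\qquad F_\eps=\|P_{\ge2}(q_\eps-\mu)\|^2,
\]
and $F_0=T+2\Phi(\tilde U,W)$. In the time $\mathsf s=\eps^2t/K$, the flow is
\begin{equation}\label{eq:scaled}
z'=-\nabla_zR,\qquad \tilde\ell'=-\eps^{-2}\nabla_{\tilde\ell}R=-2\eps^{-2}b .
\end{equation}
We realize \eqref{eq:init} with the same standard Gaussians for all $(\tau,\delta)$. Then $z(0)$ is independent of $\eps$, and $\tilde\ell(0)=O(1/\eps)$.

\begin{lemma}\label{lem:track}
Let $z^0$ be the gradient flow of $F_0$ from $z(0)$. For each $\mathsf s_0>0$, as $\eps\to0$,
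\[
z(\mathsf s_0)\to z^0(\mathsf s_0),\qquad R(\mathsf s_0)\to F_0(z^0(\mathsf s_0)).
\]
\end{lemma}

\begin{proof}
Fix a ball containing the trajectory $z^0$ well inside it. While $z$ stays in this ball, \eqref{eq:scaled} gives
\[
z'=-\nabla F_0(z)+O(\eps+\|b\|),\qquad b'=-2\eps^{-2}b+O(1+\|b\|).
\]
For small $\eps$, it follows that $\|b(\mathsf s)\|\le C\eps^{-1}e^{-\mathsf s/\eps^2}+C\eps^2$. Hence $\int_0^{\mathsf s_0}\|b\|=O(\eps)$. Gr\"onwall's inequality gives $|z-z^0|=O(\eps)$ on $[0,\mathsf s_0]$, so $z$ does not leave the ball. Both limits follow.
\end{proof}

\subsection{The choice of parity is permanent}

The bilinear phase ends at risk $T$. If this is already below the barrier, the parity cannot change again.

\begin{theorem}[Failure with probability one half]\label{thm:coin}
Suppose that Assumption~\ref{ass:teacher} holds and $T<B$. As $\delta/\tau\to0$, each of the events
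\[
\{U(t)\text{ is even for all large }t\},\qquad\{U(t)\text{ is odd for all large }t\}
\]
has probability tending to $1/2$. On the second event, $L(t)\ge c_\mu\delta^2$ for every $t\ge0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bilinear}, almost surely $F_0(z^0(\mathsf s))\to T$, and the limiting parity $\chi_\infty$ is uniform on $\{\pm1\}$. Choose $\mathsf s_0$ at which $F_0(z^0)<B$ and the parity of $z^0$ is $\chi_\infty$. By Lemma~\ref{lem:track}, for all small $\eps$ the true flow has $R(\mathsf s_0)<B$ and the same parity. The risk is nonincreasing, so Theorem~\ref{thm:parity} preserves the parity from then on. Dominated convergence gives the probabilities. Theorem~\ref{thm:parity} and monotonicity of $L$ give the lower bound.
\end{proof}

\begin{proposition}[Teachers below their barrier]\label{prop:examples}
Let $r\ge1$ and $d\ge2r$. The hypotheses of Theorem~\ref{thm:coin} hold in each of the following cases.
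\begin{enumerate}
\item[(i)] \emph{Two hard experts.} Here $r=1$ and $\mu=\sign(v^\top x)\,d_*^\top x$, for unit vectors with $|v^\top d_*|$ below an absolute constant.
\item[(ii)] \emph{Any number $K=r+1$ of soft experts.} Here $\mu=\sum_kp_k(\rho V^\top x)\,e_k^\top W_*^\top x$, where $[V\ W_*]$ is any fixed matrix of rank $2r$ and $\rho>0$ is sufficiently small.
\item[(iii)] \emph{Hard top-1 routing in any dimension $r$.} Here $\mu=e_{k(s)}^\top y/\sqrt r$ with $k(s)=\arg\max_ke_k^\top s$. The keys form a sufficiently fine net of the sphere of radius $\sqrt r$, invariant under signed permutations of coordinates.
\end{enumerate}
In each case the student \eqref{eq:student} can reach arbitrarily small risk.
\end{proposition}

\begin{proof}
Each teacher is a student or a hard limit of students. For (i), Theorem~\ref{thm:exact} gives $T=1-2/\pi<B$ when $v\perp d_*$. The rank condition and the strict inequality persist for nearby angles, and Lemma~\ref{lem:ident} applies.

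For (ii), the map $\sum_kp_ke_k$ is the gradient of a strictly convex function, so it is injective. Moreover $\mu=\rho\,x^\top VW_*^\top x+O(\rho^2)$ in $L^2$. For small $\rho$, therefore, $Q$ has rank $2r$, $B\ge c\rho^2$ and $T\le C\rho^4$.

For (iii), symmetry makes $\EE[e_{k(s)}s^\top]$ a positive multiple of $I_r$. Thus Assumption~\ref{ass:teacher} holds and $\ran E_\pm=\{(a,\pm a,0)\}$. As the mesh tends to zero, $\mu$ converges in $L^2$ to the unit-norm function $s^\top y/|s|$. It suffices to prove $T<B$ for this limit.

Let $m=\EE|s|/r$. Rotation invariance and the identities
\[
\EE|s|^3=(r+1)\EE|s|,\qquad \EE\bigl[(|s|^2-r-2)^2|s|^2\bigr]=2r(r+2)
\]
show that its components of degrees two and four are
\[
m\,s^\top y\qquad\text{and}\qquad-\frac m{2(r+2)}\,(|s|^2-r-2)\,s^\top y .
\]
In particular, $T=1-rm^2$.

By symmetry we may take $a$ along the first axis. Write $s_1=(\alpha+\beta)/\sqrt2$ and $y_1=\pm(\alpha-\beta)/\sqrt2$, where $\alpha=\zeta^\top x$. Let $s',y'$ be the remaining coordinates. The polynomial $(|s|^2-r-2)s^\top y$ is the Wick ordering of $|s|^2s^\top y$. The terms of the latter with degree at least two in $\alpha$ are
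\[
\tfrac12\alpha^2\bigl(s'^\top y'\pm|s'|^2\bigr)\pm\tfrac14\bigl(\alpha^4+2\alpha^3\beta\bigr).
\]
Their Wick ordering has squared norm $\frac32(r-1)+3$. Hence
\[
B\ge m^2\Bigl(\frac12+\frac{3(r+1)}{8(r+2)^2}\Bigr).
\]
With $w_r=m^{-2}$, it remains to show that
\begin{equation}\label{eq:wallis}
w_r<r+\frac12+\frac{3(r+1)}{8(r+2)^2}.
\end{equation}
For $r=1$ this reads $\pi/2<19/12$. In general, put $\bar w_r=r+\frac12+\frac1{8r}$. We have
\[
\frac{w_{r+2}}{w_r}=\frac{(r+2)^2}{(r+1)^2},\qquad
(r+2)^2\bar w_r-(r+1)^2\bar w_{r+2}=\frac{3r+8}{8r(r+2)}>0 .
\]
Thus $w_r/\bar w_r$ increases along $r,r+2,\dots$ to its limit $1$, and $w_r<\bar w_r$. For $r\ge2$ this implies \eqref{eq:wallis}, because $(r+2)^2<3r(r+1)$.
\end{proof}

Independent uniformly random $v$ and $d_*$ satisfy (i) with probability tending to one as $d$ grows.

\section{The two-expert Gaussian model}\label{sec:two}

We finally determine both outcomes in the model of \citet[Section~6]{Rastegar}, with identity covariance, zero baseline and orthogonal teacher directions. Let $v,d_*$ be orthonormal, and let
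\[
\mu(x)=\sign(v^\top x)\,d_*^\top x,\qquad
h=\frac{f_1+f_2}2+\tanh(u^\top x/\tau)\,\frac{f_1-f_2}2 .
\]
This is \eqref{eq:student} with keys $\pm1$. Set $\omega=\sqrt{2/\pi}$, so that $T=1-\omega^2$.

\subsection{The profiled risk}

Write $a=u/\tau=\rho\,(v\cos\theta+n\sin\theta)$, with $n\perp v$ a unit vector. By relabeling the experts we may take $\theta\le\pi/2$. Put
\[
\xi=a^\top X/\rho,\qquad \xi^\perp=(n\cos\theta-v\sin\theta)^\top X,\qquad g(\xi)=\tanh(\rho\xi),\qquad\lambda=(n^\top d_*)^2 .
\]
Let $\Psi(a)$ be the minimum of $R$ over the experts. Since $\mu$ is even and centered, only the even features $1$ and $g(\xi)X$ matter. Orthogonal projection gives
\begin{equation}\label{eq:profile}
1-\Psi=\lambda\Bigl(\frac{I_1^2}{\nu_0}+\frac{I_2^2}{\nu_1}\Bigr)+(1-\lambda)\frac{I_0^2}{\nu_0},
\qquad \nu_0=\EE g^2,\quad\nu_1=\operatorname{Var}(\xi g).
\end{equation}
Here $I_0=\EE[\sign(v^\top X)g]$, while $I_1$ and $I_2$ are the inner products of $\sign(v^\top X)\,n^\top X$ with $\xi^\perp g$ and $\xi g$.

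Let $G$ be standard normal, with distribution function $\Phi_{\mathrm N}$. We have $\EE[\sign(v^\top X)\mid\xi]=2\Phi_{\mathrm N}(\xi\cot\theta)-1$. Differentiating this identity and integrating by parts along $n$ gives
\begin{equation}\label{eq:I}
\partial_\theta I_0=-\omega j,\qquad I_1=I_0\cos\theta-\omega j\sin\theta,\qquad I_2=k\sin\theta,
\end{equation}
where
\[
j=\EE[G\,g(G\sin\theta)],\qquad k=\EE\bigl[(\xi g)'\,(2\Phi_{\mathrm N}(\xi\cot\theta)-1)\bigr].
\]
Both are nonnegative and bounded uniformly in $\rho$. In $\theta$, the function $j$ increases and $k$ decreases.

Formula \eqref{eq:profile} is unchanged by rescaling $g$. It extends continuously to $\rho\in[0,\infty]$, with $g(\xi)=\xi$ at zero and $g=\sign$ at infinity. At $\rho=0$,
\begin{equation}\label{eq:zero}
\Psi=T+\omega^2\bigl(\tfrac\lambda2\sin^22\theta+(1-\lambda)\sin^2\theta\bigr).
\end{equation}

Let $A=|G|$ and $m_i=\EE[A^ig(A)]$. The functions $A$ and $g(A)$ increase in $A$, and $g(A)/A$ decreases. Chebyshev's association inequality, under the law of $A$ for the first bound and its size-biased law for the others, gives
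\begin{equation}\label{eq:cheb}
\omega m_0\le m_1,\qquad\omega m_1\le m_0,\qquad\omega\nu_0\le m_0m_1,\qquad m_1\le\omega m_2 .
\end{equation}

\begin{proposition}[A spurious minimum at every temperature]\label{prop:alltemp}
For every $\rho\in(0,\infty]$, the profiled risk has an odd local minimum on the sphere of router directions, with value in $[1-2/\pi,\,1-4/\pi^2]$. Among all $\rho\in[0,\infty]$ and all directions with $\chi\le0$, the value $T$ is attained only at $\rho=0$ and the directions $\pm d_*$.
\end{proposition}

\begin{proof}
At $\theta=\pi/2$, we have $\Psi=1-\lambda\omega^2m_1^2/\nu_0$. By \eqref{eq:cheb}, $m_1^2/\nu_0\ge\omega^2$. The direction $d_*$ thus has risk at most $1-\omega^4<B$. The minimum over the compact set $\{\chi\le0\}$ is therefore attained off the wall.

By \eqref{eq:Lambda}, the value $T$ forces $\varphi=0$, that is, $\theta=\pi/2$. It then requires $\lambda=1$ and $m_1^2=\nu_0$. The last equality holds only for linear $g$.
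\end{proof}

The next lemma describes the landscape near the teacher's direction.

\begin{lemma}\label{lem:cone}
There is $\theta_0\in(0,\pi/4)$ such that the following hold for $0\le\theta\le\theta_0$.
\begin{enumerate}
\item[(a)] $\partial_\theta\Psi\ge c\min\{1,(1+\rho)\theta\}$ for all $\rho>0$.
\item[(b)] For each $\rho_1>0$ there is $c>0$ such that $\rho|\nabla\Psi|\ge c\Psi$ and $\Psi\ge c/\rho$ when $\rho\ge\rho_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\rho\ge1$ and small $\theta$, the quantities $I_0,I_1,\nu_0,\nu_1$ lie between positive constants, and $j\ge c\min\{1,\rho\theta\}$. By \eqref{eq:I}, $\partial_\theta I_1\le-2\omega j\cos\theta$ and $\partial_\theta I_2^2\le C\theta$. This proves (a) when $\rho$ exceeds a large constant and $\theta_0$ is small.

On the remaining compact range of $\rho$, including zero, both parts of \eqref{eq:profile} are smooth and even in $\theta$. Their coefficients of $\theta^2$ are
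\[
-\frac{m_0(m_0+3\omega\rho)}{\nu_0}+\frac{m_2^2}{\nu_1}
\qquad\text{and}\qquad-\frac{\omega\rho m_0}{\nu_0}.
\]
It suffices to show that they are uniformly negative. This is clear for the second. For the first, integration by parts gives $m_1=\rho(1-\nu_0)$, and Cauchy--Schwarz gives $\nu_1\ge m_2^2-m_1^2$. Together with \eqref{eq:cheb}, these yield
\[
\frac{m_0(m_0+3\omega\rho)}{\nu_0}\ge\frac2\pi\Bigl(1+\frac3{1-\nu_0}\Bigr),
\qquad
\frac{m_2^2}{\nu_1}\le\frac1{1-(m_1/m_2)^2}.
\]
The inequality $\tanh x\ge x-x^3/3$ for $x\ge0$ gives $\nu_0\ge\rho^2-2\rho^4$ and $m_2\ge2\omega\rho(1-4\rho^2/3)$.

If $\rho\ge3/8$, then $\nu_0\ge1/10$, because $\nu_0$ increases in $\rho$. The first quantity is then at least $26/(3\pi)>2.758$, and the second is at most $\pi/(\pi-2)<2.752$. If $\rho\le3/8$, then $m_2/m_1\ge13\omega/8$. The first is at least $8/\pi>2.54$, and the second is less than $2.47$. This proves (a).

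At $\theta=0$ we have $1-\Psi=m_0^2/\nu_0$. Also $\rho\,\partial_\rho g(A)=\phi\,g(A)$, where $\phi=2\rho A/\sinh(2\rho A)$ is strictly decreasing in $A$. Hence
\begin{equation}\label{eq:radial}
\rho\,\partial_\rho\log(1-\Psi)=2\Bigl(\frac{\EE[\phi g(A)]}{m_0}-\frac{\EE[\phi g(A)^2]}{\nu_0}\Bigr)>0 .
\end{equation}
As $\rho\to\infty$, this is asymptotic to $\frac{2\omega}\rho\int_0^\infty x\operatorname{sech}^2x\,(1-\tanh x)\,dx$. Integrating to infinity gives $\Psi\ge c/\rho$ at $\theta=0$, and (a) extends this to $\theta\le\theta_0$.

By (a) and \eqref{eq:radial}, the cone $\theta\le\theta_0$ contains no critical point. The gradient bound for bounded $\rho\ge\rho_1$ follows by compactness.

For large $\rho$, using the teacher's experts shows that $\Psi\le C(\theta+1/\rho)$. Part (a) then suffices when $\theta\ge\rho^{-2}$. By \eqref{eq:I}, applied to $g$ and to $\rho\partial_\rho g=\xi g'$, each $I_i$ and each $\rho\partial_\rho I_i$ is within $C\theta$ of its value at $\theta=0$. For $\theta<\rho^{-2}$, \eqref{eq:radial} therefore gives $-\rho\partial_\rho\Psi\ge c/\rho-C/\rho^2$. This completes (b).
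\end{proof}

\subsection{Recovery or exchange}

\begin{theorem}[The two outcomes]\label{thm:two}
Fix $\eta>0$ and run gradient flow from \eqref{eq:init}. As $\delta/\tau\to0$, each of the following events has probability tending to $1/2$.
\begin{enumerate}
\item[(i)] \emph{Recovery.} As $t\to\infty$, the direction $u/|u|$ converges to $v$ or $-v$, and
\[
|u(t)|\asymp t^{1/3},\qquad L(t)\asymp t^{-1/3}.
\]
The implied constants may depend on $\tau$, $\delta$ and the initialization.
\item[(ii)] \emph{Exchange.} For all $t$, $L(t)\ge(1-2/\pi)\delta^2$. For all large $t$, the direction $u/|u|$ is within $\eta$ of $d_*$ or $-d_*$, and $|u|/\tau\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quadratic $x^\top Qx=\omega(v^\top x)(d_*^\top x)$ factors uniquely up to order and scale. The limit $z_*$ of the bilinear flow therefore has
\[
(\tilde U,W)=(\alpha v,\ \omega d_*/\alpha)\qquad\text{or}\qquad(\alpha d_*,\ \omega v/\alpha),
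\]
for some $\alpha\ne0$. By Lemma~\ref{lem:bilinear}, each case has probability $1/2$. It suffices to show that they lead to (i) and (ii), respectively, for all small $\eps$.

In the second case, fix any $\eta'>0$. The proof of Theorem~\ref{thm:coin} shows that for small $\eps$ the router is eventually odd with $\Psi\le R\le T+\eta'$. Theorem~\ref{thm:exact}, Proposition~\ref{prop:alltemp} and compactness give (ii).

In the first case we may assume $\alpha>0$. There are three steps.

\emph{The risk falls below $T$.} Since $\tanh$ is odd, $F_\eps=F_0+\eps^2F^{(2)}+O(\eps^4)$ locally in $C^1$. The cubic term of $\tanh$ gives
\[
F^{(2)}(z_*)=\tfrac23\alpha^2\omega\,\EE[\sign(G)(G^3-3G)]=-\tfrac23\alpha^2\omega^2<0 .
\]
Near $z_*$, the map $(\tilde U,W)\mapsto\sym(\tilde UW^\top)$ has constant rank $2d-1$, so $|\nabla\Phi|^2\ge c\Phi$. Put $D=\|b\|^2+2\Phi$. On a small fixed neighborhood of $z_*$, and for small $\eps$, we have $\theta<\theta_0/2$ and
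\[
R-T\le D-c_1\eps^2,\qquad|\nabla_{(\tilde\ell,z)}R|\ge c\sqrt D-C\eps^2 .
\]
Let $H=R-T+c_1\eps^2$. While $R\ge T-c_1\eps^2/2$, we have $D\ge H\ge c_1\eps^2/2$, and so $|\nabla R|\ge c\sqrt H$. By \eqref{eq:scaled},
\[
H'\le-cH,\qquad|z'|\le-C(\sqrt H)' .
\]
Lemma~\ref{lem:track} provides a time at which $|z-z_*|$ and $H$ are as small as we wish. From there, the second inequality keeps $z$ in the neighborhood, and the first brings $R$ below $T$. Thus there is a time $t_1$ with $R(t_1)<T$ and $\theta(t_1)<\theta_0/2$.

\emph{The router stays in the cone.} Let $\beta$ hold the coefficients of $(f_1\pm f_2)/(2\delta)$, and let $\hat\beta(a)$ be their optimal value. In the original time,
\[
\dot\beta=-\tfrac12\nabla_\beta R,\qquad\dot a=-(\delta/\tau)^2\nabla_aR .
\]
Fix $\underline\rho>0$. For $\rho\in[\underline\rho,\infty]$, the features $1,X,g,gX$ are linearly independent and depend continuously on a parameter in a compact set. Hence $R$ is uniformly strongly convex in $\beta$, and $\beta,\hat\beta$ are bounded when $R\le1$. Also
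\[
\EE\bigl[|\xi|^i(1+|X|)^3\operatorname{sech}^2(\rho\xi)\bigr]\le C\rho^{-1-i},\qquad i=0,1 .
\]
Since $\nabla\Psi(a)=\nabla_aR(a,\hat\beta)$, we obtain
\begin{equation}\label{eq:experts}
\begin{gathered}
|\nabla_\beta R|\ge c|\beta-\hat\beta|,\qquad R-\Psi\le C|\beta-\hat\beta|^2,\qquad\rho|\nabla_aR-\nabla\Psi|\le C|\beta-\hat\beta|,\\
\rho|\nabla_aR|\le C,\qquad|\partial_\rho R|\le C\rho^{-2},
\end{gathered}
\end{equation}
with constants depending only on $\underline\rho$ and $d$.

By \eqref{eq:zero}, there is $\rho_0>0$, independent of $\eps$, such that $\Psi>T$ when $\rho\le\rho_0$ and $\theta\in[\theta_0/2,\theta_0]$. After $t_1$, the flow can be in this band of angles only with $\rho>\rho_0$.

If $\dot\theta>0$ in the band, then $\partial_\theta R<0$. Lemma~\ref{lem:cone}(a) and \eqref{eq:experts} force $|\beta-\hat\beta|\ge c$, and hence $-\dot R\ge c$. They also give $\dot\theta\le C(\delta/\tau)^2$. Therefore
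\[
\dot\theta\le-C(\delta/\tau)^2\dot R
\]
throughout the band, with $C$ independent of $\eps$. The total decrease of $R$ after $t_1$ is less than one. For small $\delta/\tau$ the band cannot be crossed, so $\theta<\theta_0$ for all $t\ge t_1$.

\emph{The router hardens.} Since $R\le R(t_1)<T$, formula \eqref{eq:zero} keeps $\rho$ above some $\rho_1>0$. Constants may now depend on the trajectory. Lemma~\ref{lem:cone}(b) and \eqref{eq:experts} give
\[
\rho\,|\nabla_{(a,\beta)}R|\ge c\bigl(\rho|\nabla\Psi|+|\beta-\hat\beta|\bigr)\ge cR,\qquad\dot\rho\le C\rho^{-2}.
\]
The second inequality yields $\rho\le Ct^{1/3}$. The first then yields $\dot R\le-cR^2t^{-2/3}$, so $R\le Ct^{-1/3}$. The bound $R\ge\Psi\ge c/\rho$ supplies both reverse inequalities. Finally, Lemma~\ref{lem:cone}(a) gives $c\theta^2\le\Psi\to0$.
\end{proof}

The proof also gives a remedy that needs no knowledge of the teacher. The bilinear flow commutes with exchanging $\tilde U$ and $W$. If $w_1,w_2$ are the expert slopes, run the flow twice, exchanging $u$ and $(w_1-w_2)/\sqrt2$ in the second initialization. With probability tending to one, exactly one run recovers the teacher.

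\section{Scope and open questions}\label{sec:scope}

The landscape and dynamical results have different ranges. Sections~\ref{sec:parity} and~\ref{sec:exact} involve no limit. Their lower bounds apply at every temperature and to any number of experts. After whitening, they also apply to any nondegenerate Gaussian covariance. They rely on affine experts with scalar output, and on the student having the teacher's routing dimension. Proposition~\ref{prop:double} removes the valley for unrestricted gates of dimension $2r$. We do not know whether $r+1$ always suffices.

The probability $1/2$ is proved for population gradient flow with isotropic inputs, in the limit $\delta/\tau\to0$ and with the initialization \eqref{eq:init}. At any fixed ratio $\delta/\tau$, the odd valley of the two-expert model still captures an open set of initializations, but we do not compute its probability.

The first phase chooses the parity uniformly for every teacher satisfying Assumption~\ref{ass:teacher}. Permanence is proved only when $T<B$. This excludes the threshold teachers with $r\ge2$, although their valley exists, and Proposition~\ref{prop:examples}(iii) may need many experts. Hard top-1 teachers with exactly $K=r+1\ge3$ experts remain open.

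Within these limits, a benign-landscape theorem for mixtures of affine experts cannot follow from realizability, Gaussian inputs and regular interfaces alone. It needs a hypothesis that distinguishes the directions of the router from those of the experts.

\end{document}
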